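# Risk-averse Contextual Bandits with Linear Payoffs: When the Horizon Mean-Variance Has Dimension-free Regret

Claude

*Autonomous unpublished manuscript*

**Abstract.** In contextual bandits with linear payoffs, the mean-variance criterion has been applied round by round, which ignores the fluctuations caused by the contexts. We study the mean-variance of the entire reward sequence instead. The model is disjoint, with Gaussian rewards, unknown variances, means in $[-1,1]$, and i.i.d. $d$-dimensional contexts from an arbitrary unknown distribution. Fix the number of arms and the risk parameter $\rho$, and let the horizon satisfy $T\ge Cd^4$. For two arms and $\rho\le 1/4$, the minimax regret is of order $T^{2/3}+d^{2/5}T^{3/5}$, up to logarithms in the second term. It is therefore free of the dimension once $T\ge(d\ln T)^6$. For two arms and $\rho>1/4$, and for three or more arms and any $\rho>0$, the minimax regret is $\Theta\big((d/\ln 2d)^{1/3}T^{2/3}\big)$.

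**Keywords:** multi-armed bandit, context, risk-averse, mean-variance, minimax regret

## 1 Introduction

In the contextual multi-armed bandit (MAB) problem, a decision maker repeatedly sees a feature vector for each of $K$ arms, pulls one arm, and observes its reward. In the disjoint linear model, arm $i$ with feature vector $x_i$ has mean reward $x_i^\top\mu_i$ and variance $\sigma_i^2$. In applications such as portfolio selection, the variability of the reward matters as well as its mean.

Lin, Wang and Zhou (2022) account for this by scoring each round with $x_i^\top\mu_i-\rho\sigma_i^2$. This score charges for the noise around the conditional mean, but not for the movement of the conditional mean over time. A manager judged on the volatility of her track record pays for both. The context-free literature does measure the variance of the whole reward sequence. Lin et al. set that definition aside, remarking that it does not carry over when the means depend on contexts.

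Only the benchmark, the best single arm, fails to carry over. It can be replaced by the best policy that knows the model. We ask what the contexts then cost. Without contexts the minimax regret is of order $T^{2/3}$, and an explore-then-commit calculation suggests $d^{1/3}T^{2/3}$ in dimension $d$.

We show that this guess is never the right order in $d$. With two arms and $\rho\le1/4$, the dimension disappears from the leading term. If $\rho$ exceeds $1/4$, or if there is a third arm, the contexts cost a factor of order exactly $(d/\ln 2d)^{1/3}$.

### 1.1 Literature Review

Sani et al. (2012) introduce the horizon mean-variance for context-free bandits and obtain regret $O(KT^{2/3})$. They identify the extra variance created by alternating between arms with different means. Vakili and Zhao (2016) prove a lower bound of order $T^{2/3}$, and Zhu and Tan (2020) analyze Thompson sampling. Even-Dar et al. (2006) rule out sublinear regret for adversarial rewards, which is why we take the contexts to be stochastic. With contexts, Lin et al. (2022) and Farsang et al. (2022) bound the regret for risk measured conditionally on the context. We know of no published regret bound for the horizon criterion in the linear contextual model.

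Our problem is related to estimating an optimal value. Kong et al. (2020) and Lee et al. (2023) study this for linear contextual bandits under assumptions on the context distribution. Logarithmic gains in estimating nonsmooth functionals, and the moment-matching priors that limit them, are due to Lepski et al. (1999) and Cai and Low (2011). Meisami (2026) applies these ideas to the optimal value of a linear bandit on the hypercube. Those upper bounds use independent coordinates, whereas our estimation errors are correlated across contexts in an unknown way.

We also borrow three tools. Removing bias with imaginary noise goes back to Stefanski (1989) and Stefanski and Cook (1995). Inverse gap weighting is due to Abe and Long (1999) and Foster and Rakhlin (2020). Fast rates for plug-in rules under a margin condition follow Audibert and Tsybakov (2007). There the condition is an assumption, and here we derive it from the objective.

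### 1.2 Contributions and Outlines

- For two arms and $\rho\le1/4$, we give an algorithm whose leading regret term is free of $d$. We also determine, up to logarithms, how long the horizon must be for this term to dominate.
- For any number of arms, we give an algorithm with regret $O((d/\ln 2d)^{1/3}T^{2/3})$ for every context distribution.
- We prove that this second rate is optimal in all remaining cases. In particular, the threshold $1/4$ is exact.

Section 2 states the problem and Section 3 describes the algorithms. Section 4 contains the main theorem and its proof. Section 5 works through an example, and Section 6 concludes.

## 2 Problem Setting

There are $K\ge2$ arms. In round $t=1,\dots,T$ the decision maker sees $x(t)=(x_1(t),\dots,x_K(t))$ with $x_i(t)\in\mathbb R^d$, pulls an arm $a(t)$, and observes a reward $r(t)$. Write $m_i(x)=x_i^\top\mu_i$.

**Assumption 1.**

1. Each $x(t)$ is drawn from an unknown distribution $P$, independently of the past.
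2. Given the past, $x(t)$ and $a(t)=i$, the reward has distribution $\mathcal N(m_i(x(t)),\sigma_i^2)$, with $\mu_i$ and $\sigma_i^2$ unknown.
3. For all $i$ and $t$, $\|x_i(t)\|\le1$, $\|\mu_i\|\le1$ and $\sigma_i^2\le1$.

No density, covariance or margin condition is imposed on $P$.

**Definition 1.** Let $\rho>0$ and $\bar r=\frac1T\sum_t r(t)$. The horizon mean-variance and the regret of a policy $\pi$ are
$$
\mathrm{MV}_T=\sum_{t=1}^T r(t)-\rho\sum_{t=1}^T(r(t)-\bar r)^2,\qquad
\mathcal R_\pi(T)=\sup_{\pi'}\mathbb E_{\pi'}\mathrm{MV}_T-\mathbb E_\pi \mathrm{MV}_T .
$$
The supremum is over all policies, including those that know the instance. The minimax regret is $\mathcal R^*(T)=\inf_\pi\sup\mathcal R_\pi(T)$, where the supremum is over instances satisfying Assumption 1 and $\pi$ may depend on $K,\rho,d,T$.

Throughout, $C$ and $\kappa$ are positive constants that depend only on $K$ and $\rho$. The same holds for the constants in $\lesssim$, $\asymp$ and $O(\cdot)$. We write $\mathrm{clip}$ for projection onto $[-1,1]$, and set
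$$
d_*=\frac{d}{\ln 2d},\qquad \Lambda=d\ln T .
$$

## 3 Algorithms

### 3.1 Reduction to the Choice of a Level

A variance is the smallest mean squared distance to a constant $c$. We call $c$ the *level*, and define
$$
u_i(c,y)=y-\rho\sigma_i^2-\rho(y-c)^2,\qquad U_i(c,x)=u_i(c,m_i(x)),
$$
$$
G(c,x)=\max_iU_i(c,x),\qquad V(c)=\mathbb E_{x\sim P}\,G(c,x),\qquad V^*=\max_{c\in\mathbb R}V(c).
$$
The last maximum is attained in $[-1,1]$.

**Proposition 1.** Let $S_T=\max_{|c|\le1}\sum_tU_{a(t)}(c,x(t))$. For every $n$ and every policy,
$$
\mathbb E\sup_{|c|\le1}\Big|\sum_{t=1}^n\big(G(c,x(t))-V(c)\big)\Big|\lesssim\sqrt n, \tag{1}
$$
$$
\big|\mathcal R_\pi(T)-(TV^*-\mathbb ES_T)\big|\lesssim\sqrt T. \tag{2}
$$

The proof is in Appendix A. At a fixed level the problem is an ordinary contextual bandit. The difficulty is that all rounds are scored at one common level, and $V$ may have several nearly equal peaks. The level must therefore be chosen early.

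### 3.2 Two Subroutines

**Warm-up$(n)$**, for $n\ge4d$. Pull each arm $n$ times in a fixed order. Let $X_i\in\mathbb R^{n\times d}$ and $R_i\in\mathbb R^n$ be the features and rewards of arm $i$, and set
$$
A_i=I+X_i^\top X_i,\qquad \hat\mu_i=A_i^{-1}X_i^\top R_i .
$$
Choose $n-d$ orthonormal vectors, depending only on $X_i$, that are orthogonal to its columns. Take their inner products with $R_i$. Given $X_i$, these are independent $\mathcal N(0,\sigma_i^2)$ variables, independent of $\hat\mu_i$.

Let $R_i'\in\mathbb R^d$ consist of the first $d$ of them, and put $\zeta_i=A_i^{-1}(X_i^\top X_i)^{1/2}R_i'$. Given $X_i$, the vector $\zeta_i$ is an independent copy of the noise in $\hat\mu_i$. Let $\hat\sigma_i^2$ be the mean square of the other $n-2d$ inner products, truncated at $1$. Then
$$
\mathbb E|\hat\sigma_i^2-\sigma_i^2|\le 2/\sqrt n. \tag{3}
$$
After the warm-up, both algorithms use $\hat\sigma_i^2$ in place of $\sigma_i^2$ in $u_i$.

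**IGW$(c,\gamma)$**, inverse gap weighting at level $c$. Start new ridge estimates with penalty $1$, and update them after each pull. Let $\hat m_{i,t}(\cdot)$ be the clipped prediction function of arm $i$ before round $t$. Let $j$ maximize $\hat U_i=u_i(c,\hat m_{i,t}(x(t)))$. Pull each arm $i\ne j$ with probability
$$
p_{i,t}(x(t))=\frac1{K+\gamma(\hat U_j-\hat U_i)},
$$
and pull $j$ with the remaining probability.

### 3.3 Two Arms

The first algorithm sets the length of its exploration from the difference between the two variances.

**Algorithm 1** ($K=2$, $\rho\le1/4$). Let $n=\lceil T^{2/3}+\Lambda^{2/5}T^{3/5}\rceil$.

1. Run Warm-up$(n)$ and set $v=|\hat\sigma_1^2-\hat\sigma_2^2|$.
2. Play arbitrarily for $n$ rounds. Let $c_0$ be the average of $\max_i\mathrm{clip}(x_i(t)^\top\hat\mu_i)$ over these rounds. Set $\mathcal I=[c_0-2v,c_0+2v]\cap[-1,1]$.
3. If $v\le2n/T$, set $\hat c=c_0$ and run IGW$(c_0,T/n)$ until the end.
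4. Otherwise run IGW$(c_0,1/v)$ for $N=\lfloor n/v\rfloor$ rounds. Draw one of these rounds, $\tau$, uniformly. Define $\pi_c(x)=\arg\max_iu_i(c,\hat m_{i,\tau}(x))$, with ties going to arm 1.
5. Pull uniformly random arms for $n$ rounds. From these rounds compute
$$
\hat Q(c)=\frac2n\sum_t\mathbf 1\{a(t)=\pi_c(x(t))\}\big[r(t)-\rho(r(t)-c)^2\big].
$$
6. Let $\hat c$ maximize $\hat Q$ over $\mathcal I$ to within $1/n$. Follow $\pi_{\hat c}$ until the end.

### 3.4 Any Number of Arms

Substituting $\hat\mu_i$ into $V$ creates bias, because $G$ is a maximum. The second algorithm smooths $G$ into an entire function and evaluates it at $\hat\mu_i+\mathrm i\zeta_i$, where $\mathrm i=\sqrt{-1}$. The imaginary noise cancels the effect of the real noise in expectation.

Let $\varphi(z)=\frac3{2\pi}(\sin z/z)^4$, which is a probability density on $\mathbb R$. For $y\in\mathbb R^K$, $z\in\mathbb C^K$ and $h>0$, define
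$$
g_c(y)=\max_iu_i(c,\mathrm{clip}(y_i)),\qquad \varphi_h(z)=\prod_i\frac{\varphi(z_i/h)}h,\qquad F_{c,h}(z)=\int_{\mathbb R^K}g_c(y)\varphi_h(z-y)\,dy .
$$

**Algorithm 2.** Let $n=\lceil d_*^{1/3}T^{2/3}\rceil$ and $\lambda^2=\ln(2d)/(2048K)$.

1. Run Warm-up$(n)$.
2. Play arbitrarily for $n$ rounds. For each of them set
$$
h_t=\frac1\lambda\Big(\frac1n+\sum_ix_i(t)^\top A_i^{-1}x_i(t)\Big)^{1/2},\qquad z_t=\big(x_i(t)^\top(\hat\mu_i+\mathrm i\zeta_i)\big)_{i\le K}.
$$
3. Let $\hat c$ maximize $\hat V(c)=\frac1n\sum_t\mathrm{Re}\,F_{c,h_t}(z_t)$ over the grid $\mathcal C=\{j/n:j\in\mathbb Z,\ |j|\le n\}$.
4. Run IGW$(\hat c,T/n)$ until the end.

## 4 Regret Analysis

**Theorem 2.** Fix $K\ge2$ and $\rho>0$. Under Assumption 1, there is a constant $C$ such that the following holds for all $d\ge1$ and $T\ge Cd^4$.

(a) If $K=2$ and $\rho\le1/4$, then
$$
T^{2/3}+\Big(\frac d{\ln 2d}\Big)^{2/5}T^{3/5}\ \lesssim\ \mathcal R^*(T)\ \lesssim\ T^{2/3}+(d\ln T)^{2/5}T^{3/5}.
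$$

(b) If $K\ge3$ or $\rho>1/4$, then
$$
\mathcal R^*(T)\ \asymp\ \Big(\frac d{\ln 2d}\Big)^{1/3}T^{2/3}.
$$

The upper bounds are attained by Algorithms 1 and 2, respectively.

**Remark 1.** In case (a), $\mathcal R^*(T)\asymp T^{2/3}$ uniformly in $d$ when $T\ge(d\ln T)^6$. The lower bound shows that this fails when $T$ is of smaller order than $d_*^6$, so the exponent $6$ is sharp.

**Remark 2.** The utility $u_i(c,y)$ is nondecreasing in $y$ for all $y,c\in[-1,1]$ exactly when $\rho\le1/4$. The threshold thus marks the familiar loss of monotonicity of mean-variance preferences (see Maccheroni et al., 2009).

### 4.1 Proof Outline

Choosing the level after $n$ rounds, from an estimate of $V$ with error $\epsilon_n$, costs about $n+T\epsilon_n$. The three rates in the theorem correspond to $\epsilon_n=n^{-1/2}$, $(d/n)^{2/3}$ and $(d_*/n)^{1/2}$. Dependence on $d$ comes from contexts at which two arms are nearly tied.

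Two arms with different variances can tie only if their means differ. Such a tie puts a convex kink in $V$, and a maximizer of $V$ avoids convex kinks. Near ties are therefore rare at the optimal level (Lemma 6). This effect weakens as the variance difference $v$ shrinks. However, when $\rho\le1/4$ the optimal level is then located to within $O(v)$ (Lemma 5), so exploration can last $1/v$ times longer at the same cost. The two effects cancel (Lemma 7).

With a third arm or a larger $\rho$, frequent near ties can coexist with two distant peaks of $V$. Lemma 8 shows that $V$ can still be estimated with error $(d_*/n)^{1/2}$. For the lower bounds, Lemma 9 turns any policy with small regret into an early test of which peak is higher.

### 4.2 Lemmas for Both Algorithms

We take $C$ large enough that $n\ge\max\{4d,\Lambda\}$ and $4Kn\le T$ in both algorithms.

In Sections 4.2–4.4, the quantities $u_i,U_i,G,V,V^*$ are defined with $\hat\sigma_i^2$ in place of $\sigma_i^2$. This changes $TV^*-S_T$ by at most $2\rho T\max_i|\hat\sigma_i^2-\sigma_i^2|$. By (2) and (3),
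$$
\mathcal R_\pi(T)\le\mathbb E\sum_{t=1}^T\big[V^*-U_{a(t)}(\hat c,x(t))\big]+\frac{CT}{\sqrt n}. \tag{4}
$$

The next two lemmas use standard arguments.

**Lemma 3.** Let $x,x'\sim P$ be independent of each other and of the warm-up. Then
$$
\mathbb E\,x_i^\top A_i^{-1}x_i\le\frac{2d}n,\qquad \mathbb E(x_i^\top A_i^{-1}x_i')^2\le\frac{16d}{n^2},\qquad \mathbb E\big(x_i^\top(\hat\mu_i-\mu_i)\big)^2\le\frac{4d}n .
$$

*Proof.* Append $x_i$, or both $x_i$ and $x_i'$, to $X_i$ to obtain $\tilde X$. The matrix $M=\tilde X(I+\tilde X^\top\tilde X)^{-1}\tilde X^\top$ satisfies $\operatorname{tr}M^2\le\operatorname{tr}M\le d$. Its block for the appended rows is $W(I+W)^{-1}$, where $W$ is their Gram matrix with respect to $A_i^{-1}$. The diagonal entries of $W$ are at most $1$.

With one appended row, this block is at least $W/2$. By exchangeability its mean is at most $d/(n+1)$. With two appended rows, its off-diagonal entry is $W_{12}/\det(I+W)$, and $\det(I+W)\le4$. By exchangeability the mean square of this entry is at most $d/((n+1)(n+2))$.

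Finally, given the contexts, the squared bias $(x_i^\top A_i^{-1}\mu_i)^2$ and the variance of $x_i^\top\hat\mu_i$ are each at most $x_i^\top A_i^{-1}x_i$. ∎

**Lemma 4.** Run IGW$(c,\gamma)$ for $N\le T$ rounds, with $|c|\le1$. Conditionally on the history before the run,
$$
\mathbb E\sum_t\sum_ip_{i,t}(x(t))\big(\hat m_{i,t}(x(t))-m_i(x(t))\big)^2\lesssim\Lambda, \tag{5}
$$
$$
\mathbb E\sum_t\big[G(c,x(t))-U_{a(t)}(c,x(t))\big]\lesssim N/\gamma+\gamma\Lambda. \tag{6}
$$

*Proof.* Fix an arm, and consider a pull with feature vector $x$. Let $A$ be the current ridge matrix, $\ell=x^\top A^{-1}x\le1$, and $e$ the error of the unclipped prediction. The minimum of the ridge objective increases by $(r-x^\top\hat\mu)^2/(1+\ell)$. The conditional mean of this increase is $(e^2+\sigma^2)/(1+\ell)$, where $\sigma^2$ is the true variance.

Comparing the final minimum with the objective at the true parameter gives
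$$
\mathbb E\sum\frac{e^2}{1+\ell}\le1+\mathbb E\sum\frac{\ell}{1+\ell}\le1+\mathbb E\ln\det A_{\rm final}\le1+d\ln(1+T).
$$
Clipping reduces the error, so (5) follows.

For (6), fix a round. Put $\delta_i=\hat U_j-\hat U_i$ and $\varepsilon_i=\hat U_i-U_i$, and let $i^*$ maximize $U_i$. Then $U_{i^*}-U_i=\delta_i-\delta_{i^*}+\varepsilon_i-\varepsilon_{i^*}$. Moreover,
$$
\sum_ip_i\delta_i\le\frac K\gamma,\qquad \sum_ip_i\varepsilon_i\le\frac1\gamma+\gamma\sum_ip_i\varepsilon_i^2,\qquad |\varepsilon_{i^*}|\le\gamma p_{i^*}\varepsilon_{i^*}^2+\frac K\gamma+\delta_{i^*}.
$$
The last inequality uses $1/p_{i^*}\le K+\gamma\delta_{i^*}$. The expected loss in the round is thus at most $(2K+1)/\gamma+2\gamma\sum_ip_i\varepsilon_i^2$. Since $u_i(c,\cdot)$ is $(1+4\rho)$-Lipschitz on $[-1,1]$, (5) gives (6). ∎

### 4.3 Formal Proof of the Upper Bound in Theorem 2(a)

Let $K=2$ and $\rho\le1/4$. For $|c|\le1$,
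$$
\Delta(c,x):=U_1(c,x)-U_2(c,x)=(m_1-m_2)\,w-\rho(\hat\sigma_1^2-\hat\sigma_2^2), \tag{7}
$$
where $w=1-\rho(m_1+m_2-2c)\in[0,2]$. Let $c^*$ be the smallest maximizer of $V$, and let $\bar c=\mathbb E_x\max_im_i(x)$.

**Lemma 5.** We have $0\le\bar c-c^*\le2v$. Also, $V^*-V(c)\le\rho(c-c^*)^2$ for all $c$.

*Proof.* Let $\pi^*(x)$ maximize $U_i(c^*,x)$. The quadratic $c\mapsto\mathbb E_xU_{\pi^*(x)}(c,x)$ lies below $V$ and equals $V^*$ at $c^*$. It is therefore maximized at $c^*$. This proves the second claim and shows that $c^*=\mathbb E_xm_{\pi^*(x)}(x)$.

Hence $\bar c-c^*=\mathbb E_x[|m_1-m_2|\mathbf 1_E]$, where $E$ is the set on which $\pi^*$ picks the strictly smaller mean. On $E$, (7) gives $|m_1-m_2|\,w\le v/4$.

Let $B=\{x:\min_im_i(x)\ge0\}$. Outside $B$ we have $w\ge1/4$, so $E\setminus B$ contributes at most $v$. On $B$,
$$
w\ge\frac{1+c^*}2=\frac12\mathbb E_x\big[1+m_{\pi^*(x)}(x)\big]\ge\frac{P(B)}2 ,
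$$
so $E\cap B$ contributes at most $v/2$. ∎

**Lemma 6.** For $|c|\le1$ and $0<z\le\rho v/2$,
$$
z\,P\big(|\Delta(c,x)|\le z\big)\le\frac{32z^2}{\rho^3v^2}+2\big(V^*-V(c)\big).
$$

*Proof.* We have $G=(U_1+U_2+|\Delta|)/2$ and $\Delta(c\pm s,x)=\Delta(c,x)\pm2\rho s(m_1-m_2)$. Hence, for $s>0$,
$$
V(c+s)+V(c-s)-2V(c)=-2\rho s^2+\mathbb E_x\big(2\rho s|m_1-m_2|-|\Delta(c,x)|\big)_+ .
$$
The left side is at most $2(V^*-V(c))$. If $|\Delta(c,x)|\le z$, then (7) gives $|m_1-m_2|\ge\rho v/4$. With $s=4z/(\rho^2v)$, the positive part is at least $z$ at every such $x$. ∎

Let $Q(c)=\mathbb E_xU_{\pi_c(x)}(c,x)$. Write $\mathbb E_0$ for expectation given the first $3n$ rounds.

**Lemma 7.** Suppose $v>2n/T$, and let $c\in\mathcal I$ be determined by the first $3n$ rounds. Then
$$
\mathbb E_0[V(c)-Q(c)]\lesssim(\Lambda/n)^{2/3}+V^*-V(c).
$$

*Proof.* Let $\tilde\Delta$ be $\Delta$ with $\hat m_{i,\tau}$ in place of $m_i$, and put $e=|\tilde\Delta(c,x)-\Delta(c,x)|$. Then $e^2\le8\sum_i(\hat m_{i,\tau}-m_i)^2$. Let $E$ be the set on which $\pi_c$ fails to maximize $U_i(c,x)$, so that
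$$
V(c)-Q(c)=\mathbb E_x\big[|\Delta(c,x)|\mathbf 1_E\big].
$$

On $E$, both $|\Delta(c,x)|$ and $|\tilde\Delta(c,x)|$ are at most $e$. Since $|c-c_0|\le2v$, we also have $|\tilde\Delta(c_0,x)|\le e+2v$. Both probabilities $p_{i,\tau}(x)$ are therefore at least $v/(4v+e)$.

Take $z=\frac{\rho v}2(\Lambda/n)^{1/3}\le\rho v/2$. If $x\in E$ and $|\Delta(c,x)|>z$, then $e>z$, and so
$$
\sum_ip_{i,\tau}(x)\big(\hat m_{i,\tau}(x)-m_i(x)\big)^2\ge\frac e8\cdot\frac{ve}{4v+e}\ge\frac{z\,|\Delta(c,x)|}{40}.
$$
The round $\tau$ is uniform and each context is independent of the past. By (5), the left side has mean $O(\Lambda/N)$. These contexts therefore contribute
$$
O\Big(\frac{\Lambda}{Nz}\Big)=O\big((\Lambda/n)^{2/3}\big),
$$
where we used $N\ge n/(2v)$. Lemma 6 bounds the contribution of the contexts with $|\Delta(c,x)|\le z$. ∎

We now bound the sum in (4). Let $c^\circ$ be the point of $\mathcal I$ nearest to $c^*$. Lemma 5 gives $|c^\circ-c^*|\le|c_0-\bar c|$, and Lemma 3 gives $\mathbb E(c_0-\bar c)^2\lesssim d/n$. Thus
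$$
\mathbb E[V^*-V(c^\circ)]\lesssim d/n. \tag{8}
$$

*Steps 1, 2 and 5.* These rounds contribute $O(n)$.

*Steps 3 and 4.* The levels $c_0,c^\circ,\hat c$ all lie in $\mathcal I$. Exchanging one for another changes each $U_i$, and $V$, by $O(v)$. If IGW runs for $N'$ rounds, (6) bounds their conditional expected contribution by
$$
N'\big(V^*-V(c^\circ)\big)+C\big(N'v+N'/\gamma+\gamma\Lambda\big).
$$
In both steps $N'v\le2n$, $N'/\gamma\le n$ and $\gamma\le T/n$. By (8), the contribution is $O(n+T\Lambda/n)$.

*Step 6.* Each round contributes $V^*-Q(\hat c)\ge0$ in conditional expectation. For each $x$, the action $\pi_c(x)$ changes at most once as $c$ increases, because $\tilde\Delta$ is affine in $c$. The sets $\{(x,a):a=\pi_c(x)\}$ therefore form a class of bounded VC dimension.

For such a class and a square-integrable weight $f$, the expected supremum over sets $B$ of the deviation of the empirical mean of $f\mathbf 1_B$ is $O(\|f\|_2/\sqrt n)$ (van der Vaart and Wellner, 1996, Theorems 2.6.7 and 2.14.1). Apply this with $f=1,r,r^2$ and use (3). On the event that Step 5 is reached, the expected value of $\sup_{|c|\le1}|\hat Q(c)-Q(c)|$ is $O(n^{-1/2})$. Lemma 7 at $c^\circ$ and (8) then bound the contribution of Step 6 by $O\big(T(\Lambda/n)^{2/3}+T/\sqrt n\big)$.

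Altogether,
$$
\mathcal R_\pi(T)\lesssim n+T(\Lambda/n)^{2/3}+T/\sqrt n\lesssim n. \qquad ∎
$$

### 4.4 Formal Proof of the Upper Bound in Theorem 2(b)

We use two published inequalities.

- **Pisier (1986, Theorem 2.2).** For a smooth integrable function $f$ of a standard Gaussian vector, $\mathbb E|f-\mathbb Ef|^4\le3(\pi/2)^4\,\mathbb E\|\nabla f\|^4$.
- **Móricz (1976, Theorem 1).** Let $Z_0=0$ and $\alpha_k\ge0$. If $\mathbb E|Z_l-Z_j|^4\le(\sum_{j<k\le l}\alpha_k)^2$ for all $j<l$, then $\mathbb E\max_j|Z_j|^4$ is at most a universal constant times $(\sum_k\alpha_k)^2$.

**Lemma 8.** In Algorithm 2, $\mathbb E\max_{c\in\mathcal C}|\hat V(c)-V(c)|\lesssim\sqrt{d_*/n}$.

*Proof.* Sums over $t$ run over the $n$ rounds of Step 2. Write $\mathbb E'$ for expectation given the $\hat\sigma_i^2$ and all contexts of Steps 1 and 2. Conditionally, we may write $z_t=\bar m_t+\xi_t$, where
$$
\bar m_{t,i}=x_i(t)^\top(\mu_i-A_i^{-1}\mu_i),\qquad \xi_{t,i}=x_i(t)^\top L_i(\omega_i+\mathrm i\omega_i').
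$$
Here $L_i=\sigma_iA_i^{-1}(X_i^\top X_i)^{1/2}$, and the $\omega_i,\omega_i'$ are independent standard Gaussian vectors. Note that $L_iL_i^\top\preceq A_i^{-1}$.

Put $\hat\Sigma_i=\frac1n\sum_tx_i(t)x_i(t)^\top$ and $\chi=\max_i\|A_i^{-1/2}\hat\Sigma_iA_i^{-1/2}\|_{\rm op}$. Bounding the operator norm by the Frobenius norm and applying Lemma 3 gives
$$
\mathbb E\chi^2\le\frac1{n^2}\sum_i\sum_{s,t}\mathbb E\big(x_i(s)^\top A_i^{-1}x_i(t)\big)^2\le\frac{18Kd}{n^2}.
$$
Hence
$$
\mathbb E\sqrt\chi\lesssim d^{1/4}/\sqrt n. \tag{9}
$$

For real $y$ and complex $z$,
$$
|\varphi(y+z)|\lesssim e^{8|z|}(1+|y|)^{-4}. \tag{10}
$$
This follows from $|\sin w/w|\lesssim e^{|\mathrm{Im}\,w|}/(1+|w|)$ and $1+|y|\le(1+|y+z|)e^{|z|}$. In particular, $F_{c,h}$ is entire and grows at most exponentially.

*The conditional mean.* The vector $\xi_t$ has the same law as $e^{\mathrm i\phi}\xi_t$ for every real $\phi$. The mean value property therefore gives $\mathbb E'F_{c,h_t}(z_t)=F_{c,h_t}(\bar m_t)$. Since $g_c$ is Lipschitz and $\varphi$ has a finite first moment,
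$$
|F_{c,h_t}(\bar m_t)-G(c,x(t))|\lesssim h_t+\sum_i|x_i(t)^\top A_i^{-1}\mu_i| .
$$
By Cauchy–Schwarz, the last sum averages over $t$ to at most $K\sqrt\chi$. By Lemma 3, $\mathbb Eh_t\lesssim\sqrt{d/n}/\lambda\lesssim\sqrt{d_*/n}$. Together with (1) and (9), this yields
$$
\mathbb E\max_{c\in\mathcal C}|\mathbb E'\hat V(c)-V(c)|\lesssim\sqrt{d_*/n}. \tag{11}
$$

*The fluctuation.* List the grid as $c_1<c_2<\cdots$. Put $g^j=g_{c_j}$, $F_t^j=F_{c_j,h_t}$ and $Z_j=\hat V(c_j)-\mathbb E'\hat V(c_j)$, and set all three to zero for $j=0$. Let $\beta_j(y)=\|\nabla g^j(y)-\nabla g^{j-1}(y)\|_1$.

For fixed $y$, the functions $u_i(c,\mathrm{clip}(y_i))+\rho c^2$ are affine in $c$. A maximizing index can thus be chosen to change at most $K-1$ times as $c$ increases. For almost every $y$, $\nabla g^j(y)$ is the gradient of the maximizing term, which is bounded and Lipschitz in $c$. Hence $\sum_j\beta_j(y)\lesssim1$ almost everywhere.

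Define
$$
\alpha_{t,j}=\int\beta_j(y)\prod_i\frac1{h_t}\Big(1+\frac{|\bar m_{t,i}-y_i|}{h_t}\Big)^{-4}dy,\qquad \alpha_j=\frac1n\sum_t\alpha_{t,j},\qquad W_t=e^{8\|\xi_t\|_1/h_t}.
$$
The $\alpha_{t,j}$ are conditionally deterministic, and $\sum_j\alpha_{t,j}\lesssim1$. The $2K$ real components of $\xi_t/h_t$ are independent centered Gaussians of variance at most $\lambda^2$, so
$$
\mathbb E'W_t^4\le\big(2e^{512\lambda^2}\big)^{2K}\lesssim\sqrt d .
$$

Fix $j<l$ and let
$$
D_{t,i}=\partial_i(F_t^l-F_t^j)(z_t)=\int\partial_i(g^l-g^j)(y)\,\varphi_{h_t}(z_t-y)\,dy .
$$
By (10), $|D_{t,i}|\lesssim W_t\sum_{j<k\le l}\alpha_{t,k}$. The gradient of $Z_l-Z_j$ in $\omega_i$ is $\frac1n\sum_t\mathrm{Re}(D_{t,i})L_i^\top x_i(t)$. The gradient in $\omega_i'$ is the same with $-\mathrm{Im}$ in place of $\mathrm{Re}$. Since $\|L_i^\top\hat\Sigma_iL_i\|_{\rm op}\le\chi$,
$$
\|\nabla(Z_l-Z_j)\|^2\le\frac\chi n\sum_{t,i}|D_{t,i}|^2\lesssim\frac\chi n\sum_tW_t^2\sum_{j<k\le l}\alpha_{t,k}.
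$$
The inequalities of Pisier and Minkowski now give
$$
\mathbb E'|Z_l-Z_j|^4\lesssim\Big(\chi\,d^{1/4}\sum_{j<k\le l}\alpha_k\Big)^2 .
$$
By the inequality of Móricz, $\mathbb E'\max_j|Z_j|\lesssim d^{1/8}\sqrt\chi$. By (9),
$$
\mathbb E\max_j|Z_j|\lesssim d^{3/8}/\sqrt n\lesssim\sqrt{d_*/n}.
$$
Combining this with (11) proves the lemma. ∎

Lemma 8 and the Lipschitz continuity of $V$ give $\mathbb E[V^*-V(\hat c)]\lesssim\sqrt{d_*/n}$. By (4) and (6),
$$
\mathcal R_\pi(T)\lesssim n+T\sqrt{d_*/n}+T\Lambda/n\lesssim d_*^{1/3}T^{2/3},
$$
where the last step uses $T\ge d^4$. ∎

### 4.5 Formal Proof of the Lower Bounds

In this section, $U_i$ and $V$ are again defined with the true variances.

**The instances.** Arms $1,\dots,K-1$ have variance $1/2$, and arm $K$ has variance $1/2+v$. Means and levels are measured from a baseline $m_0$. With $D=d-1$, there are three kinds of context.

| Context | Probability | Means, relative to $m_0$ |
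|---|---|---|
| switch | $p$ | $y_0$ for arms $1,\dots,K-1$, and $y_1$ for arm $K$ |
| probe $j$, $1\le j\le D$ | $q/D$ | $\theta_j$ for arm 1, $b$ for arm 2, and $0$ for the others |
| null | $1-p-q$ | $0$ for all arms |

The constants are chosen as follows.

- If $K=2$ and $\rho>1/4$, fix $\frac1{2\rho}<y_0<y_1<2$, and take $m_0=-y_1/2$ and $v=b=0$.
- Otherwise take $m_0=y_0=0$, $y_1=\frac14\min\{\rho,1/\rho\}$ and $v=y_1(1-\rho y_1/2)/\rho\le1/4$. If $K\ge3$, take $b=0$. If $K=2$, let $b\in(0,1/8]$ be the smaller root of $b-\rho b^2=\rho v$.

Put $\Gamma=y_1-y_0$. In every case the strictly increasing affine function
$$
J(p)=\Gamma\big(1-\rho(1-p)(y_0+y_1)\big)-\rho v
$$
has a root $p_0\in(0,1)$. We take $p\in\mathcal P=[p_0/2,(1+p_0)/2]$ and $q\le(1-p_0)/2$.

These instances satisfy Assumption 1 when $\|\theta\|$ is small. To see this, choose $\alpha<1$ such that, for $\theta=0$, all actual means have absolute value at most $\alpha^2$. Take $\mu_1=(\alpha,\theta/\sqrt{1-\alpha^2})$ and $\mu_i=(\alpha,0)$ for $i\ge2$. Let the first coordinate of each feature vector be its actual mean at $\theta=0$, divided by $\alpha$. At probe $j$, give arm 1 the additional entry $\sqrt{1-\alpha^2}$ in coordinate $j+1$. It then suffices that $\|\theta\|\le1-\alpha^2$.

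A direct calculation gives $V=\max\{V_0,V_1\}$, where $V_l$ corresponds to choosing the mean $y_l$ at the switch context:
$$
V_l(c)=a_l-\rho(c-py_l)^2+qH(c),\qquad a_1-a_0=pJ(p), \tag{12}
$$
$$
H(c)=\frac1D\sum_{j=1}^D\max\big\{\theta_j(1+2\rho c)-\rho\theta_j^2,\ 2\rho bc\big\}.
$$
When $q=0$ the probes and the term $qH$ are omitted. Let $\Xi=\max_cV_1(c)-\max_cV_0(c)$.

The next lemma extends to these instances the switching cost that underlies the results of Sani et al. (2012) and Vakili and Zhao (2016).

**Lemma 9.** Let $C\le n\le T$, and let $\Pi_0,\Pi_1$ be priors on these instances. Suppose that $\Pi_0(\Xi\le-\epsilon)\ge0.9$ and $\Pi_1(\Xi\ge\epsilon)\ge0.9$. Suppose also that, for every policy, the two laws of the first $n$ rounds are within $1/2$ in total variation. Then
$$
\mathcal R^*(T)\ge\kappa\min\{n,T\epsilon\}-C\sqrt T .
$$

*Proof.* Let $f$ be the fraction of all switch rounds in which arm $K$ is pulled, with $f=0$ if there are none. Let $c$ attain the maximum in $S_T$. Bound $U_{a(t)}$ by $G$ outside the switch rounds. By (1) and the concentration of the number of switch rounds,
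$$
\mathbb ES_T\le T\,\mathbb E\big[(1-f)V_0(c)+fV_1(c)\big]+C\sqrt T .
$$

The points $c'=c-fp\Gamma$ and $c''=c+(1-f)p\Gamma$ satisfy $(1-f)c'+fc''=c$. By (12) and the convexity of $H$,
$$
(1-f)V_0(c)+fV_1(c)\le(1-f)V_0(c')+fV_1(c'')-\rho p^2\Gamma^2f(1-f).
$$
Let $f'$ be the fraction of wrong choices, namely $1-f$ if $\Xi>0$ and $f$ otherwise. By (2),
$$
\mathcal R_\pi(T)\ge T\,\mathbb E\big[|\Xi|f'+\rho p^2\Gamma^2f'(1-f')\big]-C\sqrt T. \tag{13}
$$

Consider the test that selects $\Pi_1$ when arm $K$ is pulled in more than half of the switch rounds up to time $n$. Under the equal mixture of the priors, it errs with probability at least $1/4$. With probability at least $0.95$, there are at least $pn/2$ switch rounds up to time $n$.

Hence, with probability at least $0.25-0.1-0.05=0.1$, we have both $|\Xi|\ge\epsilon$ and $f'\ge pn/(4T)$. On this event, use the first term of (13) if $f'\ge1/2$, and the second term otherwise. ∎

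**The bound $T^{2/3}$.** Take $q=0$, $n=\lceil T^{2/3}\rceil$ and $p=p_0\pm\kappa/\sqrt n$. For small $\kappa$, Pinsker's inequality gives the total variation condition. The two values of $\Xi=pJ(p)$ have opposite signs and are of order $n^{-1/2}$. Lemma 9 gives $\mathcal R^*(T)\gtrsim T^{2/3}$ in all cases. This also proves the remaining lower bounds when $d$ is bounded, so from now on we take $d$ large.

**The priors.** Let $k$ be the smallest even integer with $k\ge\ln(10D)$. By Cai and Low (2011, Lemma 1), there are symmetric probability measures $\nu_0,\nu_1$ on $[-1,1]$ whose moments agree up to order $k$ and which satisfy
$$
\int|u|\,d\nu_1-\int|u|\,d\nu_0=2\delta_k .
$$
Here $\delta_k$ is the error of best uniform approximation of $|u|$ on $[-1,1]$ by polynomials of degree $k$. By Bernstein's theorem, $\delta_k\asymp1/k$.

Let $q_0$ be a small constant, fixed before we take $d$ large. Set
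$$
\begin{aligned}
&n=\lceil(D/k)^{1/3}T^{2/3}\rceil, &&q=q_0, &&\text{if } b=0,\\
&n=\lceil(D/k)^{2/5}T^{3/5}\rceil, &&q=q_0\big(D/(nk)\big)^{1/3}, &&\text{if } b>0 .
\end{aligned}
$$
The first line covers case (b) of the theorem, and the second covers case (a). Let $\eta^2=kD/(4e^3nq)$. Under the two priors, the $\theta_j/\eta$ are i.i.d. from $\nu_0$ and from $\nu_1$, respectively.

Since $T\ge d^4$, we have $nq\ge q_0D^{11/5}/k$. As $d\to\infty$, the quantities $D^2/(nq)$, $D\eta^2$ and $k\eta$ therefore tend to zero, uniformly in $T$. In particular, the instances satisfy Assumption 1.

**Indistinguishability.** Both priors will use the same $p$. Reveal the first $n$ contexts and the rewards of all arms in these rounds. By Chebyshev's inequality, with probability at least $1-D^2/(nq)$ no probe occurs more than $2nq/D$ times.

On this event, the data on each observed $\theta_j$ reduce to one Gaussian observation with variance $s^2\ge D/(4nq)$. Thus $\eta^2/s^2\le k/e^3$. Expand the two mixture densities in Hermite polynomials. The terms of degree at most $k$ cancel, and Cauchy–Schwarz bounds the total variation distance by
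$$
\Big(\sum_{l>k}\frac{(\eta/s)^{2l}}{l!}\Big)^{1/2}\le\Big(\sum_{l>k}e^{-2l}\Big)^{1/2}\le e^{-k}.
$$
The overall distance is at most $De^{-k}+D^2/(nq)\le1/2$.

**Separation.** The function $H$ is $2\rho(\eta+b)$-Lipschitz, so (12) gives
$$
0\le\max_cV_l(c)-a_l-qH(py_l)\le\rho q^2(\eta+b)^2 .
$$
Let $\bar\theta=\frac1D\sum_j(\theta_j)_+$. If $b=0$, then $H(py_l)=(1+2\rho py_l)\bar\theta+O(\eta^2)$. If $b>0$, then $y_0=0$ and $H(0)=\bar\theta+O(\eta^2)$, while $H(py_1)=2\rho bpy_1$ for small $\eta$. Therefore
$$
\Xi=\Phi(p,\bar\theta)+O(q\eta^2+q^2b^2),\qquad
\Phi(p,z)=pJ(p)+\begin{cases}2\rho qp\Gamma z,&b=0,\\ q(2\rho bpy_1-z),&b>0.\end{cases} \tag{14}
$$

The expectations of $\bar\theta$ under the two priors differ by $\eta\delta_k$. Let $z^*$ be their midpoint. For small $q_0$, the function $\Phi(\cdot,z^*)$ changes sign on $\mathcal P$, and we take $p$ to be one of its roots.

Under each prior, Chebyshev's inequality puts $\bar\theta$ within $\eta\delta_k/4$ of its mean with probability at least $0.9$. In that case $|\Phi(p,\bar\theta)|\ge\kappa q\eta/k$, with opposite signs under the two priors. Neither this $\kappa$ nor the constant in (14) depends on $q_0$.

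It remains to compare the error in (14) with $q\eta/k$. The ratio of $q\eta^2$ to $q\eta/k$ is $k\eta$, which tends to zero. When $b>0$, the ratio of $q^2$ to $q\eta/k$ is $2(eq_0)^{3/2}$, which is as small as we wish.

After relabeling the priors if necessary, Lemma 9 applies with
$$
\epsilon\asymp q\eta/k\asymp\sqrt{qD/(nk)} .
$$
In both cases $T\epsilon\asymp n$ and $n\ge T^{3/5}$, so $\mathcal R^*(T)\gtrsim n$. Since $D/k\asymp d_*$, this completes the proof of Theorem 2. ∎

## 5 A Portfolio Example

The following exact calculation illustrates the two peaks of $V$. Take $\rho=1$ and two portfolios with a common noise variance $\sigma^2$. In a downturn, both have mean return $-1/2$. In an upturn, which has probability $p$, the defensive portfolio has mean $0$ and the aggressive one has mean $1$. The table gives the long-run mean-variance per round, omitting the common term $-\sigma^2$.

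| Choice in upturns | $p=0.4$ | $p=0.5$ | $p=0.6$ |
|---|---|---|---|
| always defensive | $-0.36$ | $-0.3125$ | $-0.26$ |
| always aggressive | $-0.44$ | $-0.3125$ | $-0.14$ |
| each half of the time | $-0.44$ | $-0.375$ | $-0.29$ |

The round-by-round criterion always selects the aggressive portfolio. At $p=0.4$, this loses about $0.08T$ under the horizon criterion. At $p=0.5$, the two pure strategies tie and mixing them is strictly worse. Near this value the manager must choose a strategy before she can tell which one is better.

## 6 Conclusion

The horizon mean-variance criterion extends to linear bandits with i.i.d. contexts. For long horizons its minimax regret is free of the dimension exactly when there are two arms and $\rho\le1/4$. In all other cases it is of order $(d/\ln 2d)^{1/3}T^{2/3}$.

Several points remain open. The second terms in Theorem 2(a) differ by a logarithmic factor. We have not determined the dependence on $K$ and $\rho$, and the constant in Lemma 8 is exponential in $K$. Algorithm 2 also relies on Gaussian noise, and we do not know whether its logarithmic gain persists for all sub-Gaussian rewards.

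## Appendix A Proof of Proposition 1

On $[-1,1]$, the function $G(\cdot,x)$ is bounded and Lipschitz, uniformly in $x$. The supremum in (1) is at most the absolute value of the sum at $c=0$, plus the integral of the absolute value of its right derivative in $c$. The sum and its derivative at each fixed $c$ are centered sums of $n$ bounded i.i.d. terms. This proves (1).

Let $y_t=m_{a(t)}(x(t))$. Then
$$
\mathrm{MV}_T=\sum_t\big(r(t)-\rho r(t)^2\big)+\frac\rho T\Big(\sum_tr(t)\Big)^2,
$$
$$
S_T=\sum_t\big(y_t-\rho y_t^2-\rho\sigma_{a(t)}^2\big)+\frac\rho T\Big(\sum_ty_t\Big)^2 .
$$
The first sums have equal expectations. Also $|\sum_ty_t|\le T$ and $\mathbb E(\sum_t(r(t)-y_t))^2\le T$. Hence $|\mathbb E\,\mathrm{MV}_T-\mathbb ES_T|\le3\rho\sqrt T$ for every policy.

By (1), every policy has $\mathbb ES_T\le TV^*+C\sqrt T$. The policy that maximizes $U_i(c^*,x(t))$ in each round, where $c^*$ maximizes $V$, has $\mathbb ES_T\ge TV^*$. This proves (2). ∎
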